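# ONE ADDITION MAKES AUTOMATIC INEQUALITY PROVING UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant and Valiant showed that linear programming decides every inequality of the form $\prod_i(\sum_j x_j^{a_i}y_j^{b_i})^{c_i}\ge C$ over finite positive sequences, and that all the true ones follow from Hölder's inequality and the monotonicity of $L_p$ norms. We show that this result does not survive a single addition. If the sums may also contain powers of $x_j+y_j$, then no algorithm decides the inequality for a given rational $C$. This holds already for one sequence in $(0,1)$ and one fixed finite list of sums $\sum_j x_j^a(1-x_j)^b$, with only the outer exponents and $C$ as input. Consequently, no sound, mechanically checkable proof system derives all true inequalities of this class, and no computable function bounds the length of the shortest counterexample.

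We also determine what can be saved by relaxing the question. Deciding whether the inequality holds for *some* $C>0$ is coNP-complete when the exponents are written in binary, and the best $C$ can be computed to any prescribed relative accuracy.

**Key words.** automated inequality proving, Hölder's inequality, power sums, undecidability

**AMS subject classifications.** 26D15, 03D35, 68Q17

## 1. Introduction

Imagine that you are bounding the variance of an estimator, and the last step is an unfamiliar inequality between products of sums. If every summand is a monomial in your sequences, you can hand the problem to the prover of Valiant and Valiant [11]. In polynomial time it decides whether
$$\prod_{i=1}^r\Big(\sum_j x_j^{a_i}y_j^{b_i}\Big)^{c_i}\ge C \tag{1}$$
holds for all finite positive sequences. The best constant $C$ is always $0$ or $1$, and when it is $1$ the prover returns a derivation from Hölder and $L_p$ monotonicity inequalities. The same is true for any number of sequences.

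But what if one of your sequences is the sum of two others? This happens in [11] itself, where the variance of an identity tester involves two distributions and their difference, and is split by hand into five terms before the prover is applied. We ask whether the prover can be extended to handle one such linear relation.

**Definition 1.** A *product of sums* is a function
$$F(x,y)=\prod_{i=1}^r\Big(\sum_j x_j^{a_i}y_j^{b_i}(x_j+y_j)^{d_i}\Big)^{c_i}$$
with rational exponents, defined on pairs of nonempty finite positive sequences of equal length. Its *best constant* is $C^*(F)=\inf F$, and the inequality $F\ge C$ is *valid* if $C\le C^*(F)$.

We call $F$ a *one-sequence* product if all $a_i,b_i$ are nonnegative integers and $d_i=-a_i-b_i$. In that case we may normalize $y_j=1-x_j$, so that
$$F=\prod_{i=1}^r M(a_i,b_i)^{c_i},\qquad M(a,b)=\sum_j x_j^a(1-x_j)^b,\qquad x_j\in(0,1).$$

**Example 1.** The inequality of arithmetic and geometric means (AM-GM) gives
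$$\Big(\sum_j(x_j+y_j)\Big)^2\Big(\sum_jx_j\Big)^{-1}\Big(\sum_jy_j\Big)^{-1}\ge4 .$$
Thus best constants other than $0$ and $1$ now occur.

**Example 2.** Milne's inequality [9] also belongs to the class:
$$\sum_jx_j\cdot\sum_jy_j\ \ge\ \sum_j(x_j+y_j)\cdot\sum_j\frac{x_jy_j}{x_j+y_j}.$$

One might hope that a few such classical inequalities, added to Hölder and $L_p$ monotonicity, would again form a complete list. Our main result rules this out.

**Theorem 2.** *No algorithm decides, given a one-sequence product $F$ with integer exponents and a rational $C>0$, whether $F\ge C$ is valid.*

*More precisely, for every recursively enumerable set $\Sigma$ of positive integers there are one-sequence products $F_0,F_1,F_2$ with integer exponents, and a rational $C>0$, such that for every positive integer $\sigma$,*
$$F_0\,F_1^{\sigma}\,F_2^{\sigma^2}\ge C^{\sigma^2}\ \text{ is valid}\quad\Longleftrightarrow\quad\sigma\notin\Sigma .$$

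The prover of [11] supplies a derivation for each true inequality and an explicit counterexample construction for each false one. For the larger class we have the following.

**Corollary 3.** *No sound proof system with mechanically checkable proofs derives every valid inequality $F\ge C$, where $F$ is a one-sequence product and $C$ is rational. No computable function of $(F,C)$ bounds the length of the shortest counterexample to an invalid one.*

*Proof.* Take $\Sigma$ undecidable. A complete proof system would enumerate its complement. A computable length bound would decide $\Sigma$, since for sequences of bounded length validity is a first-order statement about the reals, and hence decidable [10]. ∎

In the analysis of algorithms the value of $C$ is often irrelevant. Ignoring it restores decidability, but not polynomial time (unless P = NP).

**Theorem 4.** *Deciding whether $C^*(F)>0$, for a product of sums with exponents written in binary, is coNP-complete. It is coNP-hard already for one-sequence products with $\sum_ic_i=0$.*

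Our last result shows that Theorem 2 cannot be strengthened to tolerate any multiplicative slack.

**Theorem 5.** *There is an algorithm that, given a product of sums $F$ and a rational $\epsilon>0$, outputs a rational $C'$ with $C'\le C^*(F)\le(1+\epsilon)C'$. If $\sum_ic_i\le0$, then $C^*(F)$ is algebraic and can be computed exactly.*

The effect of one addition is summarized below.

| Question | Monomials in $x,y$ [11] | Monomials in $x,y,x+y$ |
|---|---|---|
| Is $C^*>0$? | polynomial time | coNP-complete |
| Find $C^*$ within a factor $1+\epsilon$ | polynomial time | computable, coNP-hard |
| Is $C^*\ge C$, for a given rational $C$? | polynomial time | undecidable |

Our proof of Theorem 2 uses constants $C$ different from $1$. We do not settle the problem restricted to $C=1$.

### 1.1. Related work

Hatami and Norine [6] used Hilbert's tenth problem to prove that linear inequalities between graph homomorphism densities are undecidable. Blekherman, Raymond, and Wei [3] obtained a result for weighted graphs by way of power sums. Acevedo, Blekherman, Debus, and Riener [1] proved undecidability for polynomial inequalities in the power sums of several sequences, and showed that the version with normalized sums is decidable. The case $\sum_ic_i=0$ of Theorem 5 is of the same nature as the latter result.

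The closest result to Theorem 2 is due to Debus and Schabert [5], who also report an independent proof by Jin. They show that nonnegativity of a polynomial in the power sums of a single sequence is undecidable. Their proof stores integers as multiplicities of prescribed values, uses a penalty to round an arbitrary sequence to those values, and pads the sequence to fix a ratio of power sums. Our proof uses versions of all three devices.

The polynomials in [1, 5] are arbitrary signed combinations of products of sums, so a Diophantine equation can be substituted into them directly. Here we may only compare one product with another, which is the format that [11] showed to be tractable. The main work is to simulate signed combinations within that format.

Comparisons of two products were recently shown to be undecidable for conjunctive queries [4, 12] and for homomorphism densities [4]. Chen [4] also obtains a fixed family with exponents quadratic in one parameter, as in Theorem 2. The sums in those results run over many interacting indices, while each of ours runs over a single index.

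Section 3 extends the piecewise linear "norm graphs" of [11]. See [2] for a related tropical treatment of power sums.

### 1.2. Organization

Section 2 proves Theorem 2, beginning with an overview. Sections 3 and 4 prove Theorems 4 and 5. The three sections can be read independently.

## 2. Encoding integer polynomials in products of sums

It is convenient to take logarithms. An *expression* is a function
$$\log C+\sum_i c_i\log M(a_i,b_i)$$
of a nonempty finite sequence in $(0,1)$, where $C>0$ and the $c_i$ are rational and $a_i\ge1$, $b_i\ge0$ are integers. It is *constant-free* if $C=1$.

Fix integers $k\ge1$ and $m_0\ge k+1$. Let $\mathcal A$ be the set of vectors $\alpha=(\alpha_0,\dots,\alpha_k)$ of positive integers with $|\alpha|=\sum_l\alpha_l\le m_0$, and write $n^\alpha=\prod_ln_l^{\alpha_l}$. We will deduce Theorem 2 from the following statement.

**Proposition 6.** *There are an expression $\Phi_0$ and constant-free expressions $L_\alpha$, $\alpha\in\mathcal A$, with the following property. For every polynomial $H(n)=\sum_{\alpha\in\mathcal A}H_\alpha n^\alpha$ with rational coefficients in $[-1,1]$, the expression*
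$$\Phi_H=\Phi_0+\sum_{\alpha\in\mathcal A}H_\alpha L_\alpha$$
*is nonnegative on all sequences if and only if $H(n)\ge0$ for all vectors $n$ of positive integers.*

### 2.1. Proof overview of Theorem 2

We represent $n=(n_0,\dots,n_k)$ by a sequence with one entry equal to $\frac12$ and $n_l$ entries equal to $2^{-l}t$, where $t$ is small. The aim is for $\Phi_H$ to behave like $t^DH(n)$ for a large fixed $D$. There are four steps.

**1)** We construct a penalty $B\ge0$ that is small only when one entry is near $\frac12$ and the others are small with bounded sum. A penalty proportional to that sum would overwhelm the signal $t^D$. We therefore use an instance of AM-GM that is tight when the sum is about $\frac12$. The intended sequence can be brought to this value by appending a large number of tiny entries. In the limit, these entries do not affect any $M(a,b)$ with $a\ge2$.

**2)** We expand $\log M(a,b)$ around the contribution of the large entry. The $m$th term is a sum over $m$-tuples of small entries, and interpolation lets us isolate it.

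**3)** The $m$th term sees a tuple only through the two numbers $\prod x_j$ and $\prod(1-x_j)$. As $t$ varies, these trace an algebraic curve. The curve identifies the tuples we need, which lets us extract each monomial $n^\alpha$.

**4)** A second penalty, which is a sum of squares over pairs of entries, reduces an arbitrary sequence to one of the intended form.

### 2.2. Proof of Theorem 2

Given a sequence, select one largest entry $x_*$ and call it the *anchor*. Call the other entries *minor*. Let $\eta=x_*-\frac12$, and let $t$ and $S$ be the maximum and the sum of the minor entries (both $0$ if there are none). A sequence is *framed* if $|\eta|\le\frac14$ and $S\le1$.

Constants in $O(\cdot)$ may depend on the fixed exponents and auxiliary polynomials. They never depend on the sequence, on its length, or on $H$.

For an integer $A\ge2$, to be chosen later, define $B=B_1+B_2+B_3$ by
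$$B_1=\log\frac{M(A,0)^2}{M(2A,0)},\qquad B_2=\log\frac{M(A,0)^2}{4M(A+1,0)M(A,1)},\qquad B_3=\log\frac{27M(1,0)^4}{256M(2,0)M(1,1)^3}.$$

**Lemma 7.** *The expression $B$ has the following properties.*

*(a) $B\ge0$, and $|\log M(a,b)|=O(1+B)$ for any fixed integers $a\ge1$, $b\ge0$.*

*(b) There is $\delta>0$ such that every sequence with $B\le\delta$ is framed and satisfies $\eta^2+t^A\le11B$.*

*(c) Suppose that $\eta=0$ and $S\le\frac18$. There is $s>0$ such that, if $N$ copies of $s/N$ are appended, then $B$ tends as $N\to\infty$ to a limit that is $O(\sum_jx_j^A)$, where the sum is over the original minor entries.*

*Proof.* Put
$$\rho=\sum_{j\text{ minor}}(x_j/x_*)^A,\qquad p=\frac{M(A+1,0)}{M(A,0)},\qquad q=\frac{M(2,0)}{M(1,0)}.$$
We have $M(A,0)=x_*^A(1+\rho)$ and $x_*^{2A}\le M(2A,0)\le x_*^AM(A,0)$. Also, $p$ is the mean of the entries with weights $x_j^A$. Hence
$$1+\rho\le e^{B_1}\le(1+\rho)^2,\qquad 0\le x_*-p\le\rho. \tag{2}$$
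The identity $M(a,b)=M(a+1,b)+M(a,b+1)$ gives
$$B_2=-\log\big(1-(2p-1)^2\big),\qquad B_3=-\log\big(\tfrac{256}{27}q(1-q)^3\big). \tag{3}$$
Thus $B_1,B_2,B_3\ge0$, and $B_3$ vanishes exactly at $q=\frac14$.

(a) By (3), the logarithms of $p$, $1-p$ and $q$ are $O(1+B)$ in absolute value. Jensen's inequality with weights $x_j$ gives $M(A,0)\ge q^{A-1}M(1,0)$. Since $M(A,0)\le e^{B_1}$, we obtain
$$M(a,b)\le M(1,0)\le e^{B_1}q^{1-A}.$$
For the lower bound let $h=\max\{a,b\}$. Jensen's inequality with the same weights gives
$$M(a,b)\ge M(h+1,h)\ge M(2,1)^h/M(1,0)^{h-1}.$$
Finally, $M(2,1)\ge M(A,1)=(1-p)M(A,0)\ge(1-p)p^A$. Together these bounds prove (a).

(b) If $B\le1$, then (2) and (3) give $t^A\le\rho\le2B$ and $|\eta|\le\rho+\frac12\sqrt B\le3\sqrt B$. It remains to bound $S$. From $q(x_*+S)=M(2,0)\le x_*^2+tS$ we get
$$S(q-t)\le x_*(x_*-q).$$
As $B\to0$ we have $t\to0$, $x_*\to\frac12$ and $q\to\frac14$, uniformly over sequences. Hence $S\le\frac12+o(1)$.

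(c) Take $s=\frac12-S+4\sum_{j\text{ minor}}x_j^2$. As $N\to\infty$ the ratio $q$ tends to $\frac14$, so $B_3\to0$. Every $M(a,b)$ with $a\ge2$ tends to its value on the original sequence, and therefore so does $B_1+B_2$. On that sequence $\rho\le(2S)^A\le\frac1{16}$, so (2) and (3) give $B_1+B_2=O(\rho)$. ∎

We turn to the second step. For a minor index $j$ put
$$u_j=\frac{x_j}{x_*},\qquad v_j=\frac{1-x_j}{1-x_*}.$$
For an ordered $m$-tuple $J$ of minor indices, with repetitions allowed, let $u_J$ and $v_J$ be the products of the corresponding $u_j$ and $v_j$. For a polynomial $f(U,V)$ define
$$T_m[f]=\sum_Jf(u_J,v_J),$$
where the sum is over all such $m$-tuples. On framed sequences $\sum_{j\text{ minor}}x_j^2\le t$, so for each fixed $m\ge1$,
$$u_J=O(t),\qquad |v_J-2^m|=O(t+|\eta|),\qquad\sum_Ju_J^2=O(t). \tag{4}$$
Tuples of different lengths thus lie near different points $(0,2^m)$, and this allows us to separate them.

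**Lemma 8.** *Let $1\le m\le A$, and let $f\in\mathbb Q[U,V]$ be divisible by $U^2$. There is a constant-free expression $L$, involving only sums $M(a,b)$ with $a\ge2$, such that on framed sequences*
$$L=T_m[f]+O(\eta^2+t^A).$$

*Proof.* By the Chinese remainder theorem, we may prescribe the Taylor expansion of a rational polynomial through degree $A-1$ at finitely many distinct rational points. Choose $\tilde g$ to agree in this sense with $(-1)^{m-1}mf/U^2$ at $(0,2^m)$. Require it to agree with $0$ at $(1,1)$ and at each $(0,2^i)$ with $1\le i\le A$, $i\ne m$. Write $g=U^2\tilde g=\sum g_{a,b}U^aV^b$, and set
$$L=\sum_{a,b}g_{a,b}\log M(a,b).$$

Factoring out the anchor gives
$$\log M(a,b)=a\log x_*+b\log(1-x_*)+\log(1+Z_{a,b}),\qquad Z_{a,b}=\sum_{j\text{ minor}}u_j^av_j^b .$$
The first two terms cancel in $L$, because both partial derivatives of $g$ vanish at $(1,1)$. For $a\ge2$ we have $0\le Z_{a,b}=O(t)$. Moreover $\sum g_{a,b}Z_{a,b}^i=T_i[g]$. Taylor's theorem therefore yields
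$$L=\sum_{i=1}^A\frac{(-1)^{i-1}}{i}T_i[g]+O(t^{A+1}).$$
By (4) and the choice of $\tilde g$, each term with $i\ne m$ is $O((t+|\eta|)^A)$, and the term $i=m$ equals $T_m[f]$ up to the same error. Since $A\ge2$, this error is $O(\eta^2+t^A)$. ∎

For the third step put $\zeta_l=2^{-l}$ for $0\le l\le k$. To each nonzero vector $\beta=(\beta_0,\dots,\beta_k)$ of nonnegative integers we associate the curve
$$\gamma_\beta(\tau)=\big(U_\beta(\tau),V_\beta(\tau)\big)=\Big(\prod_l(2\zeta_l\tau)^{\beta_l},\ \prod_l(2-2\zeta_l\tau)^{\beta_l}\Big).$$
This is the value of $(u_J,v_J)$ when the anchor is $\frac12$ and $J$ consists of $\beta_l$ entries equal to $\zeta_l\tau$ for each $l$. Below, $\binom m\alpha$ is the multinomial coefficient.

**Lemma 9.** *There is an integer $e\ge0$, depending only on $k$ and $m_0$, with the following property. For every integer $E\ge1$ and every $\alpha\in\mathcal A$, with $m=|\alpha|$, there is $f_\alpha\in\mathbb Q[U,V]$ such that:*

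1. *$f_\alpha$ is divisible by $U^2(2^m-V)^E$;*
2. *$f_\alpha(\gamma_\beta(\tau))$ is identically zero whenever $|\beta|=m$ and $\beta\ne\alpha$;*
3. *$\binom m\alpha f_\alpha(\gamma_\alpha(\tau))\equiv\tau^{E+e}\pmod{\tau^{E+e+m+1}}$.*

*Proof.* For $|\beta|=m$, let $R_\beta(U,V)$ be the resultant with respect to $s$ of $U_\beta(s)-U$ and $V_\beta(s)-V$. Both have nonzero constant leading coefficients in $s$. So the rational polynomial $R_\beta$ vanishes exactly on $\gamma_\beta(\mathbb C)$.

We claim that $R_\beta$ vanishes identically on $\gamma_\alpha$ only if $\beta=\alpha$. Suppose that for each $\tau$ there is $s$ with $\gamma_\alpha(\tau)=\gamma_\beta(s)$. The first coordinate forces $s=\lambda\tau$, where $\lambda$ is one of $m$ fixed complex numbers. One value of $\lambda$ occurs for infinitely many $\tau$, and then $V_\alpha(\tau)=V_\beta(\lambda\tau)$ as polynomials.

Comparing roots, the multiset with $\alpha_l$ copies of each $\zeta_l$ is $\lambda$ times the corresponding multiset for $\beta$. In particular $\lambda$ is a positive real. The first multiset contains $1$, so $\lambda\ge1$. It also contains $2^{-k}$, so $\lambda\le1$. Hence $\beta=\alpha$, as claimed.

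Now let $g_\alpha=U^2\prod R_\beta$, with the product over $\beta\ne\alpha$, $|\beta|=m$. By the claim, $g_\alpha(\gamma_\alpha(\tau))$ vanishes at $\tau=0$ to some finite order $e_\alpha$. Let $e=\max_{\alpha\in\mathcal A}e_\alpha$.

The polynomial $W=2^m-V$ has a simple zero at $\tau=0$ along $\gamma_\alpha$. Hence every rational power series in $\tau$ agrees, to any prescribed order, with $\varphi(W(\gamma_\alpha(\tau)))$ for some rational polynomial $\varphi$. Choose $\varphi$ to match, to sufficiently high order, the power series
$$\frac{\tau^{E+e}}{\binom m\alpha\,(W^Eg_\alpha)(\gamma_\alpha(\tau))}.$$
Then $f_\alpha=W^Eg_\alpha\,\varphi(W)$ has all three properties. ∎

Since $e$ does not depend on $E$, we can now fix the parameters:
$$G=e+m_0+2,\qquad E=(4k+8)G,\qquad D=E+e,\qquad A=D+1 .$$

For the fourth step, consider the symmetric polynomial
$$\kappa(x,x')=\prod_{l=0}^k(x-\zeta_lx')(x'-\zeta_lx).$$
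The quantities $U=4xx'$ and $V=4(1-x)(1-x')$ satisfy $xx'=U/4$ and $x+x'=1+(U-V)/4$. Hence $\kappa(x,x')=\tilde\kappa(U,V)$ for a rational polynomial $\tilde\kappa$. Define
$$P=T_2[U^2\tilde\kappa^2],\qquad Q=\sum_{\alpha\in\mathcal A}H_\alpha\,T_{|\alpha|}[f_\alpha].$$
The quantity $P$ is a sum of squares. It vanishes when $\eta=0$ and all minor entries lie in $\{\zeta_0t,\dots,\zeta_kt\}$. The next lemma says that $Q$ evaluates $H$ whenever $P$ and $\eta$ are small.

**Lemma 10.** *Consider a framed sequence with $t>0$, $\eta^2\le t^E$ and $P\le t^E$. Round each minor entry to a nearest point of $\{0,\zeta_0t,\dots,\zeta_kt\}$, and let $n_l$ be the number of entries rounded to $\zeta_lt$. Then*
$$Q=t^DH(n)+O(t^A).$$

*Proof.* We first bound the rounding error $\Delta_j$ of a minor entry $x_j$. Pair $j$ with a minor index whose entry is $t$. For this pair $J$ we have $|u_J\tilde\kappa(u_J,v_J)|\le\sqrt P\le t^{E/2}$. The point $(u_J,v_J)$ is within $O(|\eta|)$ of $(4tx_j,4(1-t)(1-x_j))$, so
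$$t\,x_j\prod_{l=0}^k|t-\zeta_lx_j|\,|x_j-\zeta_lt|=O(t^{E/2}).$$
Each of the $2k+4$ factors on the left is at least $\Delta_j$. Indeed, this is immediate for $x_j$ and $|x_j-\zeta_lt|$, and for the others we use $t\ge x_j$ and $t-\zeta_lx_j\ge t-x_j$. By the choice of $E$, it follows that $\Delta_j=O(t^G)$. We also have $|\eta|\le t^G\le t$.

Fix $\alpha\in\mathcal A$ and let $m=|\alpha|$. We split the tuples in $T_m[f_\alpha]$ into two kinds.

Consider first the tuples containing an entry rounded to $0$. Such entries are $O(t^G)$ and have sum at most $1$, so their squares sum to $O(t^G)$. Hence the sum of $u_J^2$ over these tuples is $O(t^G)$. By (4) and property 1 of Lemma 9, $|f_\alpha(u_J,v_J)|=O(u_J^2t^E)$. These tuples therefore contribute $O(t^{E+G})=O(t^A)$.

Every other minor entry is at least $\zeta_kt/2$, so there are $O(1/t)$ of them and $O(t^{-m})$ remaining tuples. Say that such a tuple has *type* $\beta$ if $\beta_l$ of its entries are rounded to $\zeta_lt$. Then $(u_J,v_J)$ is within $O(t^G)$ of $\gamma_\beta(t)$. On the segment joining these points $|2^m-V|=O(t)$, so the gradient of $f_\alpha$ there is $O(t^{E-1})$. Replacing every $(u_J,v_J)$ by the corresponding $\gamma_\beta(t)$ thus changes the sum by
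$$O(t^{-m}\cdot t^{E-1}\cdot t^G)=O(t^A).$$

After this replacement only tuples of type $\alpha$ contribute, and there are $\binom m\alpha n^\alpha$ of them. Since $n^\alpha=O(t^{-m})$, property 3 of Lemma 9 gives $T_m[f_\alpha]=t^Dn^\alpha+O(t^A)$. Summing over $\alpha$ proves the lemma. ∎

*Proof of Proposition 6.* Let $L_P$ and $L_\alpha$ be the expressions that Lemma 8 provides for $P$ and for $T_{|\alpha|}[f_\alpha]$. Put $\Lambda=L_P+\sum_\alpha H_\alpha L_\alpha$. On framed sequences,
$$\Lambda=P+Q+O(\eta^2+t^A). \tag{5}$$
We will take $\Phi_0=L_P+KB$ for a large integer $K$, so that $\Phi_H=\Lambda+KB$.

Suppose first that $H\ge0$ on positive integer vectors. Since $H$ is divisible by $n_0\cdots n_k$, it is then nonnegative on all nonnegative integer vectors. We claim that on framed sequences
$$P+Q\ge-O(\eta^2+t^A). \tag{6}$$
This is trivial if $t=0$. Otherwise we use $P\ge0$ and the bound $|Q|=O(t(t+|\eta|)^E)$, which follows from (4) and Lemma 9. There are three cases.

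- If $\eta^2>t^E$, then $|Q|=O(t^E+|\eta|^E)=O(\eta^2)$.
- If $\eta^2\le t^E<P$, then $P+Q\ge t^E-C_1t^{E+1}$ for a constant $C_1$. This is nonnegative when $t\le1/C_1$, and at least $-C_1^{e+1}t^A$ otherwise.
- If $\eta^2\le t^E$ and $P\le t^E$, then Lemma 10 gives $Q\ge-O(t^A)$.

This proves (6). For sequences with $B\le\delta$, Lemma 7(b), (5) and (6) give $\Lambda\ge-O(B)$. For sequences with $B>\delta$, Lemma 7(a) gives $|\Lambda|=O(1+B)=O(B)$. So there is a $K$, depending only on $k$ and $m_0$, such that $\Phi_H\ge0$ for every such $H$. Fix this $K$.

Conversely, suppose that $H(n)<0$ for a vector $n$ of positive integers. For small $t$, take the sequence with anchor $\frac12$ and $n_l$ copies of $\zeta_lt$ for each $l$. It has $\eta=0$, $P=0$ and $S\le\frac18$. By (5) and Lemma 10, $\Lambda=t^DH(n)+O(t^A)$.

Now append entries as in Lemma 7(c). Since $\Lambda$ involves only sums with $a\ge2$, its limit as $N\to\infty$ is its original value. Therefore
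$$\lim_{N\to\infty}\Phi_H=t^DH(n)+O\big((n_0+\dots+n_k)\,t^{D+1}\big).$$
This is negative for small $t$. For such a $t$ and a large finite $N$, we obtain a sequence with $\Phi_H<0$. ∎

*Proof of Theorem 2.* By the Davis–Putnam–Robinson–Matiyasevich theorem [8], there are $k\ge1$ and an integer polynomial $\psi$ such that $\sigma\in\Sigma$ exactly when $\psi(\sigma,n_1,\dots,n_k)=0$ has a solution in positive integers. Set
$$H^{(\sigma)}(n)=n_0n_1\cdots n_k\Big(\psi(n_0,\dots,n_k)^2+(n_0-\sigma)^2-1\Big).$$
This polynomial is nonnegative on all positive integer vectors exactly when $\sigma\notin\Sigma$. Its degree is bounded by a fixed $m_0$. Its coefficients are polynomials in $\sigma$ of degree at most two, and are bounded in absolute value by $K'\sigma^2$ for a fixed integer $K'$.

Apply Proposition 6 to $H^{(\sigma)}/(K'\sigma^2)$. We find that $\sigma\notin\Sigma$ if and only if
$$K'\sigma^2\,\Phi_0+\sum_\alpha H^{(\sigma)}_\alpha L_\alpha\ge0$$
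on all sequences. The left side is quadratic in $\sigma$, with fixed expressions as coefficients. Only the coefficient of $\sigma^2$ has a constant term. Clearing denominators and exponentiating gives $F_0,F_1,F_2$ and $C$. Taking $\Sigma$ undecidable gives the first assertion. ∎

## 3. Inequalities up to a constant factor

In this section we prove Theorem 4. As in [11], we replace the logarithm of each sum by a maximum of affine functions. The new feature is that $x+y$ becomes $\max\{x,y\}$. The resulting problem is no longer a single linear program.

### 3.1. A piecewise linear characterization

For $v=(X,Y,Z)\in\mathbb R^2\times[0,\infty)$ define
$$\lambda_i(v)=a_iX+b_iY+d_i\max\{X,Y\}+Z .$$
For a nonempty finite set $\mathcal V$ of such vectors, let $\ell_i(\mathcal V)=\max_{v\in\mathcal V}\lambda_i(v)$.

**Lemma 11.** *We have $C^*(F)>0$ if and only if $\sum_ic_i\ell_i(\mathcal V)\ge0$ for every $\mathcal V$.*

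*Proof.* Given $\mathcal V$, we follow the construction of [11, Lemma 8]. For each $(X,Y,Z)\in\mathcal V$ take $\lceil e^{TZ}\rceil$ copies of the pair $(e^{TX},e^{TY})$. As $T\to\infty$, the $i$th sum has logarithm $T\ell_i(\mathcal V)+O(1)$. So if $\sum_ic_i\ell_i(\mathcal V)<0$, then $C^*(F)=0$.

Conversely, given sequences $x,y$, split the indices into those with $x_j\ge y_j$ and those with $x_j<y_j$. Put $w_{ij}=x_j^{a_i}y_j^{b_i}\max\{x_j,y_j\}^{d_i}$. For a nonempty part $I$ and a positive probability vector $\pi$ on $I$, let
$$v_\pi=\sum_{j\in I}\pi_j\,\big(\log x_j,\ \log y_j,\ -\log\pi_j\big).$$
The maximum is linear on each of the half-planes $X\ge Y$ and $X\le Y$. Hence, by concavity of the logarithm,
$$\lambda_i(v_\pi)=\sum_{j\in I}\pi_j\log\frac{w_{ij}}{\pi_j}\le\log\sum_{j\in I}w_{ij},$$
with equality when $\pi_j$ is proportional to $w_{ij}$.

Let $\mathcal V$ consist of these maximizers, one for each $i$ and each nonempty part. Then the logarithm of the $i$th sum of $F$ differs from $\ell_i(\mathcal V)$ by at most $(1+|d_i|)\log2$. The condition of the lemma thus implies $F\ge2^{-\sum_i|c_i|(1+|d_i|)}$. ∎

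Membership in coNP follows. By the lemma and scaling, $C^*(F)=0$ exactly when there are $v_1,\dots,v_r\in\mathbb R^2\times[0,\infty)$ with
$$\lambda_i(v_i)\ge\lambda_i(v_{i'})\ \text{ for all }i,i',\qquad\sum_ic_i\lambda_i(v_i)\le-1 .$$
Once we guess for each $v_i$ whether $X\ge Y$ or $X\le Y$, this is a linear program of polynomial size.

### 3.2. Hardness

We reduce from the NP-complete Partition problem [7]: given positive integers $w_1,\dots,w_n$, decide whether some choice of signs makes $\sum_j\pm w_j=0$. The following proposition completes the proof of Theorem 4.

**Proposition 12.** *From a Partition instance one can construct in polynomial time a one-sequence product $F$, with $\sum_ic_i=0$, such that $C^*(F)=0$ if and only if a partition exists.*

*Proof.* Put $w=\sum_jw_j$, $q_j=4wj^2$, $m_j=(q_{j-1}+q_j)/2$ and $N=q_n$. We use sums $M(2n-a,N-b)$ with $0\le a\le2n$ and $0\le b\le N$. The function $\lambda$ associated with such a sum is
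$$Z-(2n-a)\max\{Y-X,0\}-(N-b)\max\{X-Y,0\}.$$
For each $v$, this is a nondecreasing affine function of $a$ alone or of $b$ alone.

Let $\ell(a,b)$ be its maximum over $\mathcal V$, minus the same maximum at $(a,b)=(0,0)$. Then
$$\ell(a,b)=\max\{f(a),g(b)\},\qquad\text{where } f(a)=\ell(a,0),\quad g(b)=\ell(0,b).$$
The functions $f$ and $g$ are piecewise linear, convex, nondecreasing, and zero at $0$. Every such pair arises from some $\mathcal V$: use one vector per linear piece, and add a common constant to make all the $Z$ coordinates nonnegative.

Let $s=g(N)/N\ge0$. Convexity gives $bs\ge g(b)$. Define
$$D^\pm(a,b)=|f(a)-g(b)|\pm\big(bs-g(b)\big).$$
Then $D^-(a,b)\le|f(a)-bs|\le D^+(a,b)$, with equality throughout when $g$ is linear. For $1\le j\le n$ put
$$\begin{aligned}
\mu_j&=f(2j-2)+f(2j)-2f(2j-1),\\
\nu_j&=D^+(2j-1,m_j-w_j)+D^+(2j-1,m_j+w_j)-D^-(2j-1,m_j)-w_js,
\end{aligned}$$
and let
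$$\Psi=D^+(2n,N)-s+\sum_{j=1}^n(\mu_j+2\nu_j).$$
All arguments are integers in the permitted ranges.

Since $|f(a)-g(b)|=2\ell(a,b)-\ell(a,0)-\ell(0,b)$, the quantity $\Psi$ is a rational linear combination of $O(n)$ values of $\ell$. It therefore equals $\sum_ic_i\ell_i(\mathcal V)$ for a one-sequence product $F$ with $\sum_ic_i=0$, computable in polynomial time. By Lemma 11, it suffices to show that $\Psi$ can be negative exactly when a partition exists.

Suppose there is no partition. We have $\mu_j\ge0$ by convexity. For $\omega\ge0$ there is the identity
$$|y+\omega|+|y-\omega|-|y|-\omega=\min\{|y-\omega|,|y+\omega|\}.$$
It shows that $\nu_j\ge|f(2j-1)-(m_j+\epsilon_jw_j)s|$ for some sign $\epsilon_j$. Writing $z_j=f(2j)-q_js$, we deduce
$$|z_{j-1}+z_j-2\epsilon_jw_js|\le\mu_j+2\nu_j .$$
Also $z_0=0$ and $|z_n|\le D^+(2n,N)$. The alternating sum of the $z_{j-1}+z_j$ telescopes, so
$$2s\le2s\Big|\sum_j(-1)^j\epsilon_jw_j\Big|\le|z_n|+\sum_j(\mu_j+2\nu_j)\le\Psi+s .$$
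Thus $\Psi\ge0$.

Suppose instead that $\sum_j(-1)^j\epsilon_jw_j=0$ for some signs $\epsilon_j$. Define $z_0=0$ and $z_j=2\epsilon_jw_j-z_{j-1}$, so that $|z_j|\le2w$ and $z_n=0$. Take $g(b)=b$, and let $f$ interpolate linearly between the values $f(2j)=q_j+z_j$.

The second differences of $q_j$ equal $8w$, and those of $z_j$ are at least $-8w$. So $f$ is convex, and it is increasing because $f(2)>0=f(0)$. For this pair $s=1$, while $D^+(2n,N)$ and all the $\mu_j,\nu_j$ vanish. Hence $\Psi=-1$. ∎

## 4. Computing the best constant

The construction of Section 2 relies on multiplicities being integers. The reason slack removes the difficulty is that, up to a small relative error, this matters for only boundedly many entries.

We use Tarski's theorem [10] in the following form: the infimum of a nonempty set of positive reals, defined by a given first-order formula over the ordered field of reals with rational coefficients, is algebraic and can be computed exactly.

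*Proof of Theorem 5.* For $\xi=(x,y)\in(0,\infty)^2$, let $\phi(\xi)\in(0,\infty)^r$ have coordinates $\phi_i(\xi)=x^{a_i}y^{b_i}(x+y)^{d_i}$. Call a vector *attainable* if it is a nonempty finite sum of values of $\phi$. Then $C^*(F)$ is the infimum of $\prod_im_i^{c_i}$ over attainable vectors $m$.

Fix a positive integer $N$. Call $m\in(0,\infty)^r$ *admissible* if
$$m=\sum_{j=1}^{h}\phi(\xi_j)+\sum_{l=1}^{h'}w_l\,\phi(\xi'_l),$$
where $0\le h\le rN$, $0\le h'\le r$, the $w_l$ are nonnegative reals, and $\phi_i(\xi'_l)\le m_i/N$ for all $i$ and $l$. Let $C_N$ be the infimum of $\prod_im_i^{c_i}$ over admissible vectors. The exponents are rational, so Tarski's theorem computes $C_N$.

Every attainable $m$ is admissible. Indeed, at most $rN$ of its summands exceed $m_i/N$ in some coordinate $i$. By Carathéodory's theorem for cones, the total of the other summands is a nonnegative combination of at most $r$ of them.

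Conversely, given an admissible $m$, round each $w_l$ up to an integer. The result is an attainable vector $m'$ with $m_i\le m_i'\le(1+r/N)m_i$ for all $i$. Hence
$$C_N\le C^*(F)\le(1+r/N)^{\sum_i|c_i|}\,C_N .$$
Choose $N$ so that the factor on the right is less than $1+\epsilon$. Output $0$ if $C_N=0$, and otherwise a sufficiently close rational lower bound on $C_N$.

If $\sum_ic_i<0$, then repeating any sequence many times drives $F$ to $0$, so $C^*(F)=0$.

If $\sum_ic_i=0$, then $\prod_im_i^{c_i}$ is unchanged when $m$ is scaled. Real weights can be approximated by rational ones and then scaled to integers. Together with Carathéodory's theorem, this shows that $C^*(F)$ is the infimum over all nonzero nonnegative combinations of at most $r$ values of $\phi$. Tarski's theorem computes this infimum exactly. ∎

## References

[1] J. Acevedo, G. Blekherman, S. Debus, and C. Riener, *The wonderful geometry of the Vandermonde map*, arXiv:2303.09512.

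[2] J. Acevedo, G. Blekherman, S. Debus, and C. Riener, *Symmetric nonnegative functions, the tropical Vandermonde cell and superdominance of power sums*, arXiv:2408.04616.

[3] G. Blekherman, A. Raymond, and F. Wei, *Undecidability of polynomial inequalities in weighted graph homomorphism densities*, arXiv:2207.12378.

[4] R. Chen, *Undecidability of bag query containment and unconditional linear information inequalities*, arXiv:2612.24918.

[5] S. Debus and R. Schabert, *Hilbert's 17th problem for symmetric functions: undecidability and a counterexample*, arXiv:2611.16690.

[6] H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc., 24 (2011), pp. 547–565.

[7] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[8] Y. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

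[9] E. A. Milne, *Note on Rosseland's integral for the stellar absorption coefficient*, Monthly Notices Roy. Astronom. Soc., 85 (1925), pp. 979–984.

[10] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.

[11] G. Valiant and P. Valiant, *An automatic inequality prover and instance optimal identity testing*, SIAM J. Comput., 46 (2017), pp. 429–455.

[12] *Diophantus strikes back: undecidability of bag containment*, arXiv:2612.33121.
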